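# One Good Arm Is Not Enough: Multi-Player Bandits without Collision Sensing under Outages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Combes and Trinh showed that players who cannot sense collisions can coordinate through a single good arm, with no prior knowledge of the means and at a cost that does not depend on them. We determine what remains of these two properties when all arms may fail together in unobserved rounds, which are not charged. For two or more players, coordination then costs $\sqrt{\min\{\mu_{(1)}/\mu_{(2)},\,\mu_{(1)}T\}}$ on every instance, up to factors polynomial in $K$ and $\ln T$. The lower bound holds even if the means are known. The matching algorithm uses no clock and no prior information, and tolerates any number of outages. If an algorithm without prior information must also serve a player who happens to be alone, the best exponent of $\mu_{(1)}/\mu_{(2)}$ rises from $1/2$ to $1$.

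## 1 Introduction and Contribution

### 1.1 Multi-player Bandits

There are $K$ arms, $1\le M<K$ players and $T\ge2$ rounds. In round $t$, player $m$ pulls arm $\pi_m(t)$, and $\eta_k(t)$ indicates that at least two players pull arm $k$. The variables $X_k(t)$ are independent and Bernoulli with means $\mu_k$. We add one bit $J(t)$ per round to the model of Huang, Combes and Trinh [8], so that the rewards are
$$r_m(t)=J(t)\,X_{\pi_m(t)}(t)\,[1-\eta_{\pi_m(t)}(t)].$$
Round $t$ is *clean* if $J(t)=1$ and an *outage* otherwise. Outages model wideband interference or a receiver that is down. They affect all arms alike, so they never change which arms are best.

### 1.2 No Collision or Outage Information

As in [8], the players run the same code with independent randomness. They know $K$, $T$, the round number and the arm labels, and they observe only their own rewards. We call a reward of $1$ a *success*.

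The bit $J(t)$ is chosen by a randomized adversary who knows the algorithm, the means, and the pulls and rewards of earlier rounds. Section 2.3 treats outages that are fixed in advance.

### 1.3 Regret Minimization

Write $\mu_{(1)}\ge\dots\ge\mu_{(K)}$ for the sorted means, with $\mu_{(1)}>0$. The oracle suffers the same outages as the players, so the regret is
$$\mathbb E\sum_{t=1}^T\Big(J(t)\sum_{k\le M}\mu_{(k)}-\sum_{m\le M}r_m(t)\Big).$$
Let $R_0(M,\mu)$ be its value for $J\equiv1$, which is the regret studied in [8]. Let $R_{\rm out}(M,\mu)$ be its supremum over adversaries. Two ratios govern our results:
$$\rho=\rho(\mu)=\frac{\mu_{(1)}}{\mu_{(2)}}\in[1,\infty],\qquad \gamma=\frac{\mu_{(M)}-\mu_{(M+1)}}{\mu_{(M)}}.$$
The symbols $\tilde O$ and $\tilde\Omega$ hide factors polynomial in $K$ and $\ln T$.

### 1.4 Related Work

The centralized lower bound of [1] is attained with collision sensing [18]. It implies that a uniformly good algorithm has $\liminf_T R_0/\ln T\ge(1-\mu_{(M)})/\gamma$. Without sensing, early guarantees depend on the inverse of a small mean or need prior information [3, 11, 17]. The algorithm of [8] removes both defects from the cost of coordination, and [14] treats unknown collision rewards. Symmetry breaking over stationary channels is studied in [19], and lower bounds for players who cannot communicate at all appear in [10].

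If an adaptive adversary controls the arms separately, regret is linear even with sensing [4]. The guarantees of [12, 16] degrade with the number or length of attacks. Gan [6] obtains $\tilde O(\sqrt T)$ regret for players with preassigned ranks against an oblivious adversary. Like us, Gan measures communication delays in rewards instead of rounds. Charging only unjammed rounds is standard in the study of medium access [2]. To our knowledge, no earlier work gives instance-dependent bounds under unlimited adaptive outages.

Several of our tools are borrowed:

- Simulating absent participants is a classical device [5], and choosing a poorly monitored window follows [7].
- Ramsey's theorem is used as in [13], together with a finite form of predictable sampling [9].
- Seizing an arm after a success comes from musical chairs [15, 11].
- The leader who accepts and rejects arms comes from [17, 8].

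### 1.5 Our Contribution

With $\Delta=\mu_{(M)}-\mu_{(M+1)}$, the bound of [8] is
$$R_0=O\Big(\sum_{k>M}\frac{\ln T}{\mu_{(M)}-\mu_{(k)}}+K^2M\ln T+KM^2\ln^2(1/\Delta)\ln T\Big).$$
The middle term pays for coordination and is free of the means. The first term can still be of order $1/\mu_{(K)}$. This happens for $M=2$ and $\mu=(\frac12,\varepsilon,\frac\varepsilon2)$, although $\gamma=\frac12$ there.

One may hope to improve this result in two ways: by reducing it to $\tilde O(1/\gamma)$, and by making it survive outages. We show that each improvement is possible alone, up to the hidden factors, but that they are incompatible. For $M\ge2$ and $\rho\le\mu_{(1)}T$, every algorithm has $1+R_{\rm out}=\tilde\Omega(\sqrt\rho)$, and one algorithm achieves
$$R_{\rm out}=\tilde O\big(\sqrt\rho+1/\gamma\big).$$
In particular, unlimited adaptive outages are harmless if the two best arms are comparable. In the example above, they cost $1/\sqrt{\mu_{(K)}}$.

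Prior information also regains its value. A lower bound $\mu_{\min}$ on $\mu_{(K)}$ yields regret $\tilde O(\mu_{\min}^{-1/2}+1/\gamma)$ for all $M\ge1$. Without prior information, no algorithm achieves $\tilde O(\rho^s+1/\gamma)$ for all $M\ge1$ with $s<1$.

| Setting | Prior information | Term added to $1/\gamma$ |
|---|---|---|
| No outages | none | $1$ |
| Outages, with collision sensing | none | $1$ |
| Outages, $M\ge2$ | none, or even $M$ and $\mu$ | $\sqrt\rho$, on every instance |
| Outages, all $M\ge1$ | a bound $\bar\rho\ge\rho$ | $\sqrt{\bar\rho}$, in the worst case |
| Outages, all $M\ge1$ | none | $\rho$, and no smaller power |

*Table 1: Optimal cost of coordination, up to hidden factors, for $\rho,\bar\rho\le\sqrt{\mu_{(1)}T}$.*

Our lower bounds do not constrain algorithms that are allowed to fail under outages. They match our upper bounds only up to the hidden factors, which are large.

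## 2 Lower Bounds

All deferred proofs are in the appendix. In this section we write
$$h=\min\{\rho(\mu)/M,\ \mu_{(1)}T\}.$$

### 2.1 Known Means

Until a second arm pays, an outage looks exactly like another player on the best arm. The adversary can therefore simulate an extra player and later withdraw it. If the real players often check whether the best arm is occupied, they collide. If they rarely check, the arm stays empty after the withdrawal.

**Theorem 1.** *Let $M\ge2$ and $\rho(\mu)\ge2$. Every algorithm, even one that is given $M$ and $\mu$, satisfies*
$$1+R_{\rm out}(M,\mu)\ \ge\ \frac1{96}\sqrt{\frac h{M+1}}.$$

### 2.2 No Prior Information

An algorithm that knows neither $M$ nor $\mu$ faces a stronger trade-off.

**Theorem 2.** *Consider an algorithm whose only inputs are $K$ and $T$. Let $M\ge2$. Let $\mu$ and $\nu$ have the same best arm and the same best mean, with $\rho(\mu),\rho(\nu)\ge2$. Then*
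$$1+R_{\rm out}(1,\nu)\ \ge\ \frac1{1400}\min\Big\{\rho(\nu),\ \frac h{1+R_0(M,\mu)}\Big\}.$$

**Corollary 1.** *Suppose that such an algorithm has $R_{\rm out}(1,\nu)=\tilde O(\rho(\nu)^s)$ whenever $\rho(\nu)\ge2$, for a fixed $s\in[0,1)$. Then for all $M\ge2$ and all $\mu$ with $\rho\ge2$,*
$$1+R_0(M,\mu)=\tilde\Omega\big(\min\{\rho,\mu_{(1)}T\}\big).$$

The conclusion concerns the original model of [8], with no outages. Asking only that a lone player tolerate outages in this sense forces regret $\tilde\Omega(\min\{1/\mu_{(K)},T\})$ on the example of Section 1.5.

### 2.3 Outages Fixed in Advance

The adversary need not be adaptive if outages may be long. A *calendar* is a deterministic set of $T$ clean rounds, all other rounds being outages. Play continues until the last clean round. Let $R_{\rm cal}$ be the supremum of the regret over calendars.

**Theorem 3.** *Theorems 1 and 2 remain true when every occurrence of $R_{\rm out}$ and $R_0$ is replaced by $R_{\rm cal}$.*

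## 3 Algorithm and Analysis

Our algorithm is *success-driven*. In each round a player draws an arm afresh from a distribution determined by its state, and the state changes only after a success. Since $J(t)$ is chosen before the draws, the clean rounds form an initial segment of a run without outages. Hence
$$R_{\rm out}=R_{\rm cal}=R_0,$$
and we may assume $J\equiv1$. The difficulty is that the players cannot share a schedule or leave a subroutine simultaneously, as they do in [8].

For a sufficiently large universal integer $C_0$, set
$$L=\lceil2\ln(2^{K+2}K^2T^4)\rceil,\qquad P=C_0K,\qquad b_j=L^2P^j,\qquad Y=b_6.$$
Players use three moves:

- To *roam* on a set is to pull a uniformly random arm of that set.
- To *probe $k$ at level $j$* is to pull $k$ with probability $P^{-j}$, and a uniformly random other arm otherwise.
- To *hold $k$* is to pull $k$ in every round.

They notice one another's holds through blackouts. A *$z$-blackout of $k$* is a maximal run of at least $z$ consecutive successes of a player, none from $k$, during which that player holds no arm. It is noticed at its $z$-th success.

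Given a sample of successes, a player's *favourite* is an arm with the largest count. The player *watches* every arm with at least a quarter of that count.

Lemmas 1–4 hold on a single event of probability at least $1-1/(KT)$, and describe the run up to the horizon.

### 3.1 Step 1: Agreement on a Good Arm

Players announce their favourites by holding them at random times. Announcements may go unnoticed if one arm dominates, but in that case the favourites already coincide.

**Lemma 1.** *By round $Y/\mu_{(1)}$, all players output the same arm $\tilde k$, and $\mu_{\tilde k}\ge\mu_{(1)}/2$.*

> **Algorithm 1: `AgreeOnArm`**
> 1. Roam on all arms for $LP$ successes. This sample determines the favourite $k_m$ and the watched arms.
> 2. Roam for $LP^2$ successes.
> 3. For the next $b_5$ successes, including those obtained while holding, proceed as follows. Roam, but after each roaming success on $k_m$, with probability $q=1/(LP^3)$, hold $k_m$ for $LP^2$ successes. Mark $k_m$ and every watched arm that has an $LP$-blackout.
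> 4. Output the marked arm with the smallest label.

### 3.2 Step 2: Measuring the Second Arm

Hearing from a second arm takes about $1/\mu_{(2)}$ rounds. Leaving $\tilde k$ empty for that long would cost $\rho$. Instead, one player holds $\tilde k$ while the others listen. At level $j$, a hold lasts about $P^{2j}$ successes. Both the collisions during the hold and the idle time before it cost about $P^j$. This is the source of the square root.

**Lemma 2.** *There is an integer $g$ with $g\le f_m\le g+3$ for every $m$. If $M\ge2$, then $P\sqrt\rho\le P^g\le P^2\sqrt\rho$. If $M=1$, then $g=f_1$ and $P^g\le P^4\rho$.*

> **Algorithm 2: `MeasureRatio`**
> 1. For $j=1,2,\dots$, probe $\tilde k$ at level $j$ until it gives $Y$ successes, then hold it for $YP^{2j}$ successes.
> 2. Let $j_m$ be the first level by whose end the other arms have given $Y$ successes in this subroutine. Stop after level $f_m=j_m+2$, and output $f_m$.

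### 3.3 Step 3: Ranks and the Number of Players

Holds are now long enough for everyone to notice. Each player holds $\tilde k$ once and counts the holds of the others. Let $F\ge1$ be the highest level used before the horizon.

**Lemma 3.** *The players obtain the distinct ranks $1,\dots,M$, learn $M$, and exit within $b_{22}P^g/\mu_{(1)}$ rounds of one another. Steps 1–3 cause regret at most $b_{24}P^F$.*

> **Algorithm 3: `TakeTurns`** (probe $\tilde k$ at level $f_m$ unless holding)
> 1. Wait for $YP^4$ successes on $\tilde k$.
> 2. From now on, count the $Y$-blackouts of $\tilde k$. Let $x$ count probing successes on $\tilde k$. Reset $x$ at each blackout and after your own hold.
> 3. When $x$ first reaches $YP^8$, take as rank one plus the number of blackouts so far. Then hold $\tilde k$ for $YP^{2f_m}$ successes.
> 4. When $x$ later reaches $YP^{12}$, stop. The number of players is one plus the number of blackouts.

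### 3.4 Step 4: Finding the Best Arms

The players maintain a set $A$ of active arms, the number $n$ of active players, and a precision $\epsilon$. Initially these are all arms, $M$ and $1$. The player of rank $n$ leads, and the other active players follow. Each *session* delivers one of three orders. Below, $i_0$ is the smallest label in $A$.

- **Accept $i$.** The leader retires and holds $i$ forever. Remove $i$ from $A$, decrease $n$, and set $\epsilon=1$.
- **Reject $i$.** Remove $i$ from $A$ and set $\epsilon=1$.
- **Compare $i$.** The leader pulls uniformly from $\{i_0,i\}$. The followers hold distinct arms of $A\setminus\{i_0,i\}$, assigned by rank. Each player stops after $b_7/\epsilon^2$ successes.

The leader keeps a score for each active arm. When $\epsilon=1$, the score of $i$ is $|A|$ times its frequency in the session's sample. When $\epsilon<1$, it is the ratio of the counts of $i$ and $i_0$ in their comparison, and $i_0$ has score $1$.

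Unless comparisons are pending, the leader sorts the scores in decreasing order and finds the first consecutive gap larger than $\epsilon/(4K)$.

- If at most $n$ arms lie above this gap, it accepts the top arm.
- If more than $n$ arms lie above it, it rejects the bottom arm.
- If there is no such gap, it halves $\epsilon$ and orders a comparison for each $i\ne i_0$, one per session.

The followers track $A$, $n$ and $\epsilon$ from the orders. Player $m$ uses $D_m=b_{22}P^{f_m}$ in the first session and $D_m=b_{40}/\epsilon$ afterwards.

**Lemma 4.** *If $\gamma>0$, players retire on distinct optimal arms, and Step 4 causes regret at most*
$$b_{56}\big(P^F+\min\{1/\gamma,\ 2+\sqrt{\mu_{(1)}T}\}\big).$$
*The term $P^F$ is absent if the players start together, know their ranks and $M$, and use $D_m=b_{40}$ in the first session.*

> **Algorithm 4: `Session`** (roam on $A$ unless holding)
> 1. Wait for $PD_m$ successes.
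> 2. Record a sample of $b_{16}$ successes.
> 3. Wait for $P^5D_m$ successes.
> 4. *Leader.* Wait for $P^9D_m$ successes. Encode the order as $x\in\{1,\dots,3K\}$. Repeat $x$ times: hold the favourite for $b_{18}$ successes, then roam for $b_2$ successes. Wait for $b_5$ successes and execute the order.
> 5. *Follower.* If one arm gave all but at most $b_1$ successes of the sample, take the *shortcut*: act at once as if that arm had been accepted. Otherwise count the $b_1$-blackouts of watched arms. Stop when $b_3$ successes have followed the end of a blackout with no new one noticed. Decode the count, wait for $b_4$ successes, and execute the order.

### 3.5 Putting it all Together

**Theorem 4.** *Run Steps 1–4 in order, with inputs $K$ and $T$ only. There is a universal $C$ such that, whenever $\gamma>0$ and $M\ge2$,*
$$R_{\rm out}(M,\mu)=R_{\rm cal}(M,\mu)\le K^C(\ln T)^2\min\Big\{\sqrt\rho+\frac1\gamma,\ 1+\sqrt{\mu_{(1)}T}\Big\}.$$
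*For $M=1$ the same holds with $\rho$ in place of $\sqrt\rho$.*

The weaker bound for a lone player cannot be avoided. Apply Theorem 2 with $M=2$ and $\rho(\mu)\ge2T$. It shows that the guarantee for two players forces $1+R_{\rm out}(1,\nu)=\tilde\Omega(\min\{\rho(\nu),\sqrt{\nu_{(1)}T}\})$.

The remaining upper bounds of Table 1 come from small changes to the algorithm.

**Corollary 2.** *Let $\gamma>0$ and $M\ge1$.*

1. *Given $\bar\rho\ge\rho$, for example $\bar\rho=1/\mu_{\min}$, one can achieve $R_{\rm out}=\tilde O(\sqrt{\bar\rho}+1/\gamma)$.*
2. *Without prior information, one can achieve $R_0=\tilde O(1/\gamma)$.*
3. *With collision sensing, one can achieve $R_{\rm out}=\tilde O(1/\gamma)$.*

## 4 Conclusion

One good arm suffices in [8] because a long silence on it is evidence of a collision. Under outages, silence is informative only when a second arm keeps paying. Agreeing on a good arm and exploring remain cheap, but assigning ranks and counting the players cost $\sqrt{\mu_{(1)}/\mu_{(2)}}$. Our algorithm settles this exponent and is not meant for practice. The optimal dependence on $K$, $M$ and $\ln T$ remains open.

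## A Proofs of the Lower Bounds

### A.1 Technical results

Let arm $1$ be the best arm. Put $\alpha=\mu_{(1)}$, $\beta=\mu_{(2)}\le\alpha/2$ and $H=\min\{T,\lfloor1/(2M\beta)\rfloor\}$. Theorems 1 and 2 are trivial if $h<2$. We therefore assume $h\ge2$, which gives $\alpha H\ge h/4$.

**Removing the weak arms.** Call a clean round *wasted* if the number of players on arm $1$ is not one. A wasted round costs at least $\mu_{(1)}-\mu_{(M+1)}\ge\alpha/2$. Fix the algorithm, its inputs and an adversary. Let $\mathbb E_0$ refer to running them on $\mu^0=(\alpha,0,\dots,0)$.

Take independent uniform variables $U_1,U_2,\dots$. In the run on $\mu$, let the $i$-th clean, collision-free pull of an arm other than $1$ succeed if $U_i$ is below that arm's mean. If $N\beta\le1/2$, the event $U_1,\dots,U_N\ge\beta$ has probability at least $1/2$ and is independent of the run on $\mu^0$. On this event, the two runs coincide as long as at most $N$ such pulls have been made.

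Taking $N=MH$ shows that the regret on $\mu$ is at least
$$\tfrac\alpha4\,\mathbb E_0[\text{number of wasted rounds among the first }H].\tag{1}$$
For a lone player, these pulls are exactly the wasted rounds. Hence, for every integer $N\le1/(2\nu_{(2)})$, its regret on $\nu$ is at least
$$\tfrac\alpha4\,\mathbb E_0\min\{N,\ \text{number of wasted rounds}\}.\tag{2}$$

**Phantoms.** In the *large game*, $n$ copies of the algorithm play on $\mu^0$ without outages. Let $S_t$ be the number of copies on arm $1$. By exchangeability, given $S_t=j$, these copies form a uniformly random $j$-subset.

Declare some copies real and the rest phantoms. An adversary facing only the real players can reproduce the large game. It draws the phantoms' pulls and sets $J(t)=0$ exactly when a phantom pulls arm $1$. After seeing the real pulls, it gives each phantom the reward that the phantom would have received.

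The adversary may also *dismiss* the phantoms at a fixed time, keeping $J=1$ from then on. Call a round of the large game *revealing* if $X_1(t)=1$ and arm $1$ is pulled by exactly one real player and at least one phantom. After the dismissal, the real pulls agree with the large game up to and including the first revealing round.

### A.2 Proof of Theorem 1

Let $R=R_{\rm out}(M,\mu)$. Use one phantom, so that $n=M+1\ge3$, and put $p_t=\mathbb P(S_t=2)$.

**Keeping the phantom.** A round is wasted if exactly two copies pull arm $1$ and both are real. This has probability $p_t(n-2)/n\ge p_t/3$. By (1), $\alpha\sum_{t\le H}p_t\le12R$. Round $t$ is revealing with probability $2\alpha p_t/n$. So the first $H$ rounds contain at most $24R/n$ revealing rounds in expectation.

**Dismissing the phantom.** Among the first $H$ rounds, take $w=\lfloor48R\rfloor+1$ disjoint windows of length $\ell=\lfloor H/w\rfloor$. One of them contains a revealing round with probability at most $1/(2n)$. Dismiss the phantom at the start of this window.

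In every round of the large game, the number of real players on arm $1$ differs from one with probability at least $1/n$. Indeed, the conditional probability is $1/n$ if $S_t=1$, is $(n-2)/n$ if $S_t=2$, and is $1$ otherwise. Each round of the window is therefore wasted with probability at least $1/(2n)$.

By (1), $8nR\ge\alpha\ell\ge h/(4w)-1$. Thus $n(48R+1)^2\ge h/4$, which implies the theorem. ∎

### A.3 Proof of Theorem 2 and Corollary 1

Let $R=R_0(M,\mu)$. Use one real player and $M-1$ phantoms, and put $p_t=\mathbb P(S_t\ge2)$. Applying (1) to $M$ players without outages gives $\alpha\sum_{t\le H}p_t\le4R$.

Among the first $H$ rounds, take $w=\lfloor32R\rfloor+1$ disjoint windows of length
$$\ell=\big\lfloor\min\{H/w,\ 1/(2\nu_{(2)})\}\big\rfloor.$$
In one of them $\alpha\sum p_t\le1/8$, so it contains a revealing round with probability at most $1/8$. Dismiss the phantoms at its start.

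In the large game, the real player is off arm $1$ with probability at least $(1-p_t)/2$. The expected number of wasted rounds in the window is therefore at least $\ell/2-1/(16\alpha)-\ell/8$. By (2) with $N=\ell$,
$$R_{\rm out}(1,\nu)\ge\frac{3\alpha\ell}{32}-\frac1{64},\qquad\text{where}\quad \alpha\ell\ge\min\Big\{\frac h{128(1+R)},\frac{\rho(\nu)}2\Big\}-1.$$
This proves the theorem.

For the corollary, suppose that $1+R_{\rm out}(1,\nu)\le B\rho(\nu)^s$, with $B\ge1$ polynomial in $K$ and $\ln T$. Choose $\nu$ with $\rho(\nu)=(2800B)^{1/(1-s)}$. The left side in Theorem 2 is then at most $\rho(\nu)/2800$. This forces $1+R_0(M,\mu)\ge2h/\rho(\nu)$. ∎

### A.4 Proof of Theorem 3

Given an algorithm $\mathcal A$, we construct an algorithm $\mathcal A^*$ with the same inputs such that
$$R_{\rm out}^{\mathcal A^*}\le R_0^{\mathcal A^*}\le R_{\rm cal}^{\mathcal A}\quad\text{for all }M,\mu.$$
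Applying Theorems 1 and 2 to $\mathcal A^*$ then proves the result.

**Construction.** Let $n\le2T$, $\mathbf t=(t_1<\dots<t_n)$, $a\in\{1,\dots,K\}^n$ and $r\in\{0,1\}^n$. Feed one copy of $\mathcal A$ the reward $r_i$ in round $t_i$, and zero in every other round. Let $p_{\mathbf t}(a\|r)$ be the probability that it pulls $a_i$ in round $t_i$ for all $i$.

Ramsey's theorem states that every finite colouring of the $n$-subsets of an infinite set is constant on the $n$-subsets of some infinite subset. Colour each $\mathbf t$ by its rounded table $p_{\mathbf t}$. We obtain infinite sets $I_1\supset I_2\supset\cdots$ such that, for every $n\le2T$, the tables of any two $n$-tuples in $I_j$ differ entrywise by at most $1/j$. The tables therefore converge to limits $p_n$.

The table $p_n$ does not depend on $r_n$. Moreover, with $p_0=1$,
$$\sum_{a_i}p_n(a\|r)=p_{n-1}(a_{-i}\|r_{-i})\quad\text{whenever }i=n\text{ or }r_i=0,\tag{3}$$
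because the same identity relates $p_{\mathbf t}$ to $p_{\mathbf t\setminus t_i}$. Define $\mathcal A^*$ to pull $a_n$ in round $n$ with conditional probability $p_n/p_{n-1}$.

**Second inequality.** The probability of a joint history is the product of the players' tables and a factor that depends only on the history and on $\mu$. Hence $R_0^{\mathcal A^*}$ is the limit of the regrets of $\mathcal A$ on calendars taken from the sets $I_j$.

**First inequality.** For a joint history $x$ of $\mathcal A^*$, let $V_j(x)\ge0$ be the expected regret of $j$ further clean rounds. Apply (3) to every player. It shows that inserting an outage after $x$ does not change the law of those $j$ rounds.

Let $x_t$ be the history up to time $t$, and let $c_t$ be its number of clean rounds. Under any adversary, the regret up to time $t$ plus $V_{T-c_t}(x_t)$ is then a martingale. Its initial value is $R_0^{\mathcal A^*}$. ∎

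## B Proofs of the Upper Bounds

### B.1 Technical results

Below, $c$ and $C$ are positive universal constants that do not depend on $C_0$. Only finitely many occur, so we may assume that $CK<cP$ throughout. "Ends by time $t$" includes the case where the horizon comes first. The regret of a round means its conditional expectation given the past.

**Concentration.** Fix a player, a set of arms and an interval of rounds. Let $N$ be the player's number of successes on these arms in this interval. Let $\Lambda$ be the sum of the conditional probabilities of such a success. Let $\mathcal E$ be the event that, for all these choices,
$$|N-\Lambda|\le\theta\Lambda+L/\theta\qquad\text{for all }\theta\in(0,1].\tag{4}$$

We claim that $\mathbb P(\mathcal E)\ge1-1/(2KT)$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the processes $\exp(\pm\theta(N-\Lambda)-\theta^2\Lambda)$ are supermartingales. A deviation of $\theta\Lambda+L/(2\theta)$ in a given direction thus has probability at most $e^{-L/2}$. Take a union bound over at most $2K2^KT^3$ choices, with $1/\theta\in\{1,\dots,T\}$. Rounding $1/\theta$ upwards covers all $\theta\ge1/T$, and (4) is trivial for smaller $\theta$.

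We work on $\mathcal E$. Let $\alpha\ge\beta$ be the two largest active means, all arms being active in Steps 1–3. An arm is *free* if nobody holds it. We use the following five facts.

**(F1) Counts.** If $\max\{N,\Lambda\}\ge8L$, then $\Lambda/4\le N\le2\Lambda$. In a sample of $N\ge8L$ successes, the frequency of arm $i$ is within $C\sqrt{L/N}$ of $\Lambda_i/\Lambda$. These follow from (4) with $\theta=1/2$ and $\theta=\sqrt{L/N}$.

**(F2) Rates.** Suppose that a player pulls arm $i$ with probability $x$ and that no other player holds $i$. It then succeeds on $i$ with probability between $cx\mu_i$ and $x\mu_i$.

Indeed, let $a$ be the size of the largest active set still in use. At most $a-2$ other players roam or probe, each pulling $i$ with probability at most $2/a$, and $(1-2/a)^{a-2}\ge e^{-2}$. A leader who is comparing two arms costs one more factor $1/2$.

**(F3) Timers.** Obtaining $x\ge8L$ successes takes at least $cx/\alpha$ rounds, whatever the others do. For a roaming player, it takes at most $CKx/\alpha$ rounds in which some active arm of mean at least $\alpha/2$ is free. For the sole holder of such an arm, it takes at most $Cx/\alpha$ rounds. This follows from (F1) and (F2).

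**(F4) Samples.** Suppose that a sample of at least $LP$ successes is taken while all active players roam on the same set. Then $\Lambda_i$ is proportional to $\mu_i$, and the largest value satisfies $\Lambda^*\ge cLP/K$. With $\theta=1/20$, every count is within $\Lambda^*/10$ of $\Lambda_i$. Consequently:

- the favourite has mean at least $\alpha/2$;
- every arm of mean at least $\alpha/2$ is watched;
- every watched arm has mean at least $\alpha/8$.

**(F5) No false blackouts.** Suppose that an arm of mean at least $\alpha/8$ stays free while a roaming player obtains at least $LP$ successes. Then $\Lambda_i\ge cLP/K\ge8L$, so one of these successes comes from that arm.

### B.2 Proof of Lemma 1

By (F3), everyone finishes line 1 before anyone finishes line 2, so (F4) applies. Let $S$ be the set of favourites. A hold starts only after a success on its arm, so two players never hold the same arm. Each hold therefore lasts at most $\tau=\lceil CLP^2/\alpha\rceil$ rounds.

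**Duration.** Holds occupy at most $CKb_5/\alpha$ rounds in total. Each player needs at most $CKb_5/\alpha$ further rounds, so everyone finishes by $Y/\alpha$. The first probing period of Step 2 lasts at least $cYP/\alpha$ rounds. Hence no hold of Step 2 interferes.

**Agreement.** By (F5), only arms of $S$ are marked. This settles the case $|S|=1$.

Suppose that $|S|\ge2$. Call a hold *solitary* if it overlaps no other hold and all players are in line 3 throughout. A solitary hold of $k_m$ lasts at least $cLP^2/\alpha$ rounds, during which another arm of $S$ is free. Every other player then obtains at least $cLP^2/K\ge LP$ successes and marks $k_m$. It remains to show that every player makes a solitary hold.

Cut the beginning of the run into $2LP^2$ segments of $3\tau$ rounds. They cover at most $Cb_4/\alpha$ rounds, so nobody finishes during them. In any round, a hold starts with conditional probability at most $q\alpha$. Moreover, $c/P\le\tau q\alpha\le C/P$.

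With conditional probability at least $1/2$, no hold starts in a given segment. In that case its last $2\tau$ rounds contain no hold. By a Chernoff bound, this happens in a quarter of the first $LP^2$ segments, except with probability $e^{-L}$. By (F3), all players are then in line 3.

Fix $m$ and one of the remaining segments. Consider three events in turn:

1. No hold starts in the first third of the segment.
2. The next hold is started by $m$ alone, in the second third.
3. No other hold starts in the following $\tau$ rounds.

Their conditional probabilities are at least $1/2$, $c\tau q\alpha/K$ and $1/2$. Here we count an event as achieved if (4) has already failed, which avoids conditioning on $\mathcal E$. On $\mathcal E$, the three events give a solitary hold. The probability that no segment achieves all three is at most
$$\big(1-c/(KP)\big)^{LP^2}\le e^{-L}.$$

The total added failure probability is at most $(K+1)e^{-L}\le1/(2KT)$. Outside this event, everyone marks exactly $S$. All remaining arguments are deterministic. ∎

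### B.3 Proof of Lemma 2

*Free time* counts the rounds in which $\tilde k$ is free. As before, holds of $\tilde k$ never overlap. By (F1) and (F2), a hold of level $j$ starts at a free time between $cYP^j/\alpha$ and $CYP^j/\alpha$. Thus all holds of level $j$ precede all holds of level $j+1$.

Every arm other than $\tilde k$ has mean at most $2\beta$, and one of them has mean at least $\beta$. A probing player therefore succeeds on these arms with probability at most $2\beta$. Once Step 1 is over, this probability is at least $c\beta/K$.

Suppose that $M\ge2$. Let $j^*$ be the least $j\ge1$ with $P^{2j}\ge\rho$, and put $g=j^*+1$.

**Nobody stops early.** Let $j=j_m$ be the smallest of the players' values. When $m$ finishes probing at level $j$, no higher hold has started and nobody has left Step 2. So at most $CKYP^{2j}/\alpha$ rounds have passed. If $j\le j^*-2$, the other arms have
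$$\Lambda\le CKYP^{2j}/\rho\le CKY/P^2,$$
which is too small to give $Y$ successes. Hence every $f_m$ is at least $g$.

**Nobody stops late.** Fix $m$. Another player makes a hold of level $g$, which lasts at least $cYP^{2g}/\alpha\ge cYP^2/\beta$ rounds. During it, $m$ obtains at least $Y$ successes from the other arms. This precedes any hold of level $g+1$. Hence $j_m\le g+1$ and $f_m\le g+3$.

If $M=1$, probing at level $j$ gives $\Lambda\ge cYP^j/(K\rho)$ on the other arms. This suffices once $P^j\ge P\rho$. Hence $P^{j_1}\le P^2\rho$. ∎

### B.4 Proof of Lemma 3

Put $v=P^g/\alpha$. For any player, $y\ge Y$ probing successes on $\tilde k$ take between $cyv$ and $CyP^3v$ free rounds.

**Start.** Step 2 is over by free time $CYP^3v$, before anyone finishes line 1. Everyone finishes line 1 by free time $CYP^7v$, before the first hold of line 3.

**Blackouts match holds.** While $\tilde k$ is free, a player's success rate on the other arms is at most $CP^{f_m}/\rho\le CP^5$ times its rate on $\tilde k$. Since $Y=L^2P^6$, (F1) shows that every $Y$-blackout overlaps another player's hold.

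Conversely, if $M\ge2$, each hold lasts at least $cYP^2/\beta$ rounds. It therefore causes a blackout for all the other players, and resets every counter $x$. The next hold is at least $cYP^8v$ rounds away, and everyone succeeds on $\tilde k$ in between. Thus a player's blackouts correspond one-to-one to the holds of the others.

**End.** While someone has not yet held, the next hold comes within $CYP^{11}v$ rounds. Line 4 needs at least $cYP^{12}v$ rounds, so nobody stops early. The ranks and the count are therefore correct. Everyone exits within $CYP^{15}v\le b_{22}v$ rounds of the last hold. By (F3), players who have entered Step 4 only roam during this time.

**Regret.** Step 1 and the free rounds of Steps 2 and 3 make up at most $CKYP^{15+F}/\alpha$ rounds. Each costs at most $K\alpha$.

During a hold of level $j$, the others probe at level at least $j-3$. Each of its at most $CYP^{2j}/\alpha$ rounds costs at most $K\alpha P^{3-j}+2K\beta$. Since $P^j\le P^5\rho$, the hold costs at most $CKYP^{j+5}$. There are at most $2K$ holds per level. Summing these bounds gives at most $b_{24}P^F$. ∎

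### B.5 Proof of Lemma 4

We prove by induction that the players agree on $(A,n,\epsilon)$ and that each session satisfies the following conditions.

- **(a)** There is $D\ge b_{22}$ with $D\le D_m\le P^3D$ for all active $m$. Within $D/\alpha$ rounds of the first entry, every active player has entered and every retired player holds its arm.
- **(b)** The set $A$ contains exactly $n$ optimal arms and at least one other arm. The remaining optimal arms belong to the retired players.
- **(c)** Every mean in $A$ is at least $(1-\epsilon)\alpha$.

Lemmas 2 and 3 give these conditions for the first session, with $D=b_{22}P^g$.

**Timing.** Measure time from the first entry, in units of $1/\alpha$, and apply (F3).

- Samples start after time $cPD>D$ and end by time $CKP^4D$.
- Nobody finishes line 3 before time $cP^5D$, so (F4) applies to all samples.
- Everyone finishes line 3 by time $CKP^8D$.
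- The leader's first hold starts between times $cP^9D$ and $CKP^{12}D$.

**Decisions.** Whenever the leader consults the scores, there is $\lambda\in(0,\alpha]$ such that each score is within $\epsilon/(8K)$ of $\mu_i/\lambda$. For $\epsilon=1$, this follows from (F1) and (F4), with $\lambda$ the average active mean. For $\epsilon<1$, it is shown under "Comparisons" below, with $\lambda=\mu_{i_0}$.

A gap larger than $\epsilon/(4K)$ thus separates the true means. Hence an accepted arm is optimal and a rejected arm is not. A rejection leaves more than $n$ arms, so (b) persists. If there is no such gap, the means span at most $\epsilon\alpha/4$, and (c) persists after $\epsilon$ is halved. Finally, (b) and (c) imply $\epsilon\ge\gamma$.

**Messages.** Consider a follower who does not take the shortcut. More than $b_1$ of its $b_{16}$ sampled successes came from arms other than the best. By (F1), $K\beta\ge c\alpha P^{-15}$, so $\beta\ge\alpha P^{-16}$.

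Each hold of the leader lasts at least $cb_{18}/\alpha$ rounds. It gives the follower at least $cb_2/K\ge b_1$ successes on other arms, and so causes a blackout. The held arm is watched by (F4), and there are no other blackouts by (F5).

A pause between two holds lasts between $cb_2/\alpha$ and $CKb_2/\alpha$ rounds. During it, the follower succeeds at least once on the leader's favourite, and at most $b_3/2$ times in all. It therefore decodes the order, within $CKb_3/\alpha$ rounds of the last hold.

The waits of $b_4$ and $b_5$ successes ensure that all decoding ends before any decoder executes the order, and that the leader executes it last. The upper bound in (F3) still applies when followers start holding for a comparison, since the two compared arms stay free and have means at least $\alpha/2$.

Everyone thus executes the order within $b_6/\alpha$ rounds of the last hold. Up to that point, the session lasts at most $P^{13}D/\alpha$ rounds. If the order is to accept or reject and nobody took the shortcut, (a) follows for the next session, since $\alpha$ cannot increase.

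**Shortcuts.** If a follower takes the shortcut for arm $k$, then (F1) and (F4) give
$$\sum_{i\in A\setminus\{k\}}\mu_i\le CP^{-15}\mu_k.$$
By (c), $\epsilon=1$. The leader's first gap then lies just below $k$, so the leader does accept $k$.

The best mean of the next session is $\beta$. To prove (a) for that session, it suffices to show that $P^{13}D\beta/\alpha\le b_{40}$. There are two cases.

- If $D=b_{40}$, use $\beta/\alpha\le CP^{-15}$.
- In the first session, use $\beta/\alpha=1/\rho$ and $D\le b_{24}\sqrt\rho$.

The same inequality and the lower bound in (F3) show that players who took the shortcut only roam until the current session ends. They therefore do not disturb the message.

**Comparisons.** Put $N=b_7/\epsilon^2$, where $\epsilon\le1/2$. The players start within $b_6/\alpha$ rounds of one another. Let $u$ be the number of rounds from the first start to the first finish. Applying (4) with $\theta=\epsilon/10$ to the first finisher gives
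$$\alpha u\ge(1-\epsilon/10)N-10L/\epsilon.$$
Between the last start and the first finish there are no collisions. By (c) and (4), every player has by then obtained at least
$$(1-\epsilon/10)(1-\epsilon)(\alpha u-b_6)-10L/\epsilon\ \ge\ (1-2\epsilon)N$$
successes. The remaining ones take at most $C\epsilon N/\alpha=Cb_7/(\epsilon\alpha)$ rounds, during which finished players only roam. This proves (a) for the next session, with $D=b_{40}/\epsilon$.

Throughout the comparison, every other player pulls $i$ and $i_0$ with equal probability. The leader thus has $\Lambda_i/\Lambda_{i_0}=\mu_i/\mu_{i_0}\in[\frac12,2]$. By (F1), the error of its score is at most $C\sqrt{L/N}\le\epsilon/(8K)$, as claimed.

**Regret.** Charge each round to the oldest session or comparison still in progress. Players who retired earlier are alone on optimal arms, so the round costs at most $K\alpha$. A session therefore costs at most $KP^{13}D$.

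The collision-free part of a comparison lasts at most $CN/\alpha$ rounds, each costing at most $K\epsilon\alpha$. The whole comparison thus costs at most $CKb_7/\epsilon$.

There are at most $K$ active sets, and at most $K$ sessions for each set and each dyadic $\epsilon\ge\gamma$. Moreover, a precision $\epsilon\le1/4$ is reached only after a completed comparison of $b_7/(4\epsilon^2)$ successes. By (F1), this gives $1/\epsilon\le2+\sqrt{\mu_{(1)}T}$. Summing the geometric series proves the lemma. ∎

### B.6 Proof of Theorem 4 and Corollary 2

By Lemma 2, $P^F\le P^5\sqrt\rho$ if $M\ge2$, and $P^F\le P^4\rho$ if $M=1$. If $F\ge2$, a hold of $YP^{2F-2}$ successes was completed. Hence (F1) also gives $P^F\le P(1+\sqrt{\mu_{(1)}T})$.

Add the bounds of Lemmas 3 and 4. The failure event contributes at most $1$, and $L=O(K+\ln T)$. This proves the theorem.

We now prove the three parts of the corollary.

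1. In Step 2, cap $j_m$ at the first level $j$ with $P^{2j}\ge\bar\rho$. This level is at least $j^*$, so Lemma 2 still holds. In addition, $P^F\le P^3\sqrt{\bar\rho}$ for every $M\ge1$.

2. We may assume $\mu_{(1)}\ge1/T$, since otherwise the regret is at most $K$. Run the first three subroutines of [8] with $\delta=(KT)^{-3}$. By Lemmas 1–3 of that paper, in the absence of outages they give the players their ranks and $M$, and end simultaneously. Their regret is $O(K^2M\ln(1/\delta))$, and they fail with probability $O(KM\delta\ln(e/\mu_{(1)}))$. Then run Step 4 and apply the last sentence of Lemma 4.

3. Run the initialization of SIC-MMAB [3]. It uses only collision indicators, so outages do not affect it. It lasts a fixed number $O(K\ln T)$ of rounds, and gives the ranks and $M$ with probability at least $1-M/T$. Then run Step 4 and apply the last sentence of Lemma 4. ∎
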